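# Second-Order Minimization of a Maximum of Convex Polynomials of Fixed Degree with $\widetilde O(n^{1/3})$ Averaged Quadratic Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** A second-order coexhauster approximates the increment of a maximum of smooth convex functions by a maximum of convex quadratics. We ask how many such approximations are needed to reach a minimum when nothing is assumed about conditioning. For a finite maximum of convex polynomials of degree at most $d$ in $n$ variables, minimized over a compact convex set, we construct a deterministic method that needs $O(d^6n^{1/3}\ln^2 n)$ approximations per digit of accuracy. The approximations are coexhausters averaged over Gaussian distributions and can be computed exactly from the coefficients. Auxiliary convex problems are assumed to be solved exactly. The rate depends neither on the number of polynomials nor on their coefficients, and the Hessians may be singular. With high probability, each averaged coexhauster can be replaced by a batch of ordinary ones taken at random points. A lower bound, valid also for randomized methods, shows that no exponent smaller than $1/3$ works for all degrees.

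**Keywords** Nonsmooth optimization · Coexhausters · Minimax problems · Convex polynomials · Complexity

**Mathematics Subject Classification** 49J52 · 90C25 · 90C47 · 90C60

## 1 Introduction

Newton's method replaces the increment of a smooth function by a quadratic one. In constructive nonsmooth analysis this role is played by second-order coexhausters [1,2], which represent the increment by a min–max of quadratics. Abbasov [3] considered a single finite maximum of strictly convex quadratics. He proposed to minimize this maximum at every iteration, proved a stationarity theorem for the limit points, and illustrated the method on a maximum of two convex quartics. The motivation was that second-order information should lead to a solution faster than first-order information, but no rate was obtained.

The rates known for related methods are local [4,5] or depend on Lipschitz constants and conditioning [6,7]. Singular Hessians are a real obstacle. The quadratic model of $x^4+x$ at zero is unbounded below, and Newton's method with exact line search can converge to a nonstationary point of a strictly convex function [8].

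We study the question globally for maxima of convex polynomials. This class contains the example of [3] and, through exact penalties, convex polynomial programs satisfying Slater's condition. Cutting-plane methods solve such problems with $\widetilde O(n)$ first-order evaluations per digit [9,10], where $\widetilde O$ hides logarithmic factors. The recent proof that a convex polynomial can be minimized over a polyhedron in polynomial time also relies on the ellipsoid method [11]. Interior-point theory gives $O(\sqrt n)$ steps per digit with the universal barrier [12], whose evaluation requires integration over a convex body.

Exponents of $1/3$ or less are known for special smooth problems, such as $\ell_p$-regression [13,14] and structured quartics [15]; see also [16]. Extensions of these techniques to maxima [17,18] have bounds that grow as a power of $1/\varepsilon$.

We prove that, for a fixed degree, $\widetilde O(n^{1/3})$ Gaussian-averaged second-order coexhausters per digit suffice for any number of arbitrary convex polynomials (Theorem 4.1). The count concerns evaluations and auxiliary convex problems, which are assumed to be solved exactly. To our knowledge, this is the first bound below $\sqrt n$ per digit for this class. The same number of rounds suffices with batches of ordinary coexhausters (Theorem 4.2). Conversely, for even $d\ge 8$ and large $n$, at least $\lfloor n^{1/3-2/d}\rfloor$ averaged coexhausters are needed in the worst case (Theorem 5.1).

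Several ingredients come from earlier work:

- Acceleration from minimization over small balls, with exponent $2/3$, is due to Carmon et al. [13]. We give a variant suited to nonsmooth functions.
- Hessian stability of Gaussian convolutions was used in [19], and linear convergence of Newton steps under such stability appears in [20].
- Lemma 3.2 is related to a curvature inequality for convex polynomials in [21].
- Determinant maximization and space dilation go back to [22] and [23].
- The chains in the lower bounds follow [24,25].

The main new step is Theorem 3.1. It maintains one metric that serves all the polynomials at once, and corrects it in all directions after the solution of a single auxiliary minimax problem.

## 2 Preliminary Information

Let $n\ge2$, let $d\ge2$ be even, and let $f_1,\dots,f_m$ be convex polynomials on $\mathbb R^n$ of degree at most $d$. For a compact convex set $Q$, consider the problem

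$$f_*=\min_{x\in Q}f(x),\qquad f(x)=\max_{1\le i\le m}f_i(x). \tag{1}$$

We are given $x_0\in Q$ and positive numbers $D,V$ such that the ball of radius $D$ about $x_0$ contains $Q$, and $|f_i|\le V$ on this ball for all $i$. In the unconstrained case, $Q$ is any ball containing a minimizer.

The function $f$ has the expansion

$$f(x+\Delta)=\max_i\Big(f_i(x)+\langle\nabla f_i(x),\Delta\rangle+\frac12\langle\nabla^2f_i(x)\Delta,\Delta\rangle\Big)+o(\|\Delta\|^2).$$

We call the family of triples $[f_i(x),\nabla f_i(x),\nabla^2f_i(x)]$ the *ordinary* second-order coexhauster at $x$. It differs from that of [3] only in that $f(x)$ is not subtracted from the first components.

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^n$ and $I$ is the identity matrix. For a nonsingular matrix $S$, the *averaged* coexhauster $C(x,S)$ consists of the triples

$$a_i=\mathbb Ef_i(x+Sz),\qquad v_i=S^{\mathrm T}\mathbb E\nabla f_i(x+Sz),\qquad A_i=S^{\mathrm T}\mathbb E\nabla^2f_i(x+Sz)S .$$

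It is the ordinary coexhauster of $h\mapsto\max_i\mathbb Ef_i(x+S(h+z))$ at $h=0$. Given $x$ and $SS^{\mathrm T}$, Wick's formula yields the mean of a monomial in $O_d(1)$ operations. Hence $C(x,S)$ is computed exactly by one pass over the monomials and $O(m)$ matrix products.

We also allow errors. An evaluation $[\hat a_i,\hat v_i,\hat A_i]$ of $C(x,S)$ is called *$\eta$-accurate* iff, for all $i$,

$$\|\hat v_i-v_i\|\le\hat a_i-a_i\le\eta\operatorname{tr}A_i,\qquad A_i\preceq\hat A_i\preceq A_i+\eta(\operatorname{tr}A_i)I. \tag{2}$$

The exact evaluation is $\eta$-accurate for every $\eta\ge0$.

We use the inequalities of Markov and Chebyshev [26]. If a univariate polynomial $q$ of degree at most $d$ satisfies $|q|\le1$ on $[-1,1]$, then

$$|q'(t)|\le d^2\quad\text{for }|t|\le1, \tag{3}$$

and $|q(t)|\le\cosh(d\operatorname{arccosh}|t|)$ for $|t|\ge1$. In particular,

$$|q(t)|\le(2|t|)^d\quad\text{for }|t|\ge1,\qquad |q(t)|\le3\quad\text{for }|t|\le1+d^{-2}. \tag{4}$$

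For a polynomial $p$ of degree at most $d$ and a matrix $M$, Gaussian integration by parts, the Poincaré inequality and hypercontractivity [27] give, respectively,

$$\mathbb E\langle\nabla p(z),Mz\rangle=\operatorname{tr}\big(M\,\mathbb E\nabla^2p(z)\big), \tag{5}$$

$$\operatorname{Var}p(z)\le\mathbb E\|\nabla p(z)\|^2,\qquad \mathbb Ep(z)^2\le9^d\big(\mathbb E|p(z)|\big)^2. \tag{6}$$

Finally, if a convex function $\varphi$ vanishes at the ends of a segment and equals $-\beta$ at its midpoint, then on this segment

$$-2\beta\le\varphi\le0. \tag{7}$$

## 3 Second-Order Descent Condition

In this section we obtain a test that yields either a better lower bound for $f_*$, or a better upper bound together with a suitable new metric.

In the next four lemmas, $p$ is a convex polynomial of degree at most $d$, and

$$H=\mathbb E\nabla^2p(z),\qquad \widetilde p(y)=\mathbb Ep(y+z/2),\qquad T_p(y)=\operatorname{tr}\nabla^2\widetilde p(y).$$

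Put $r=1/(10\sqrt d)$ and $\alpha=d^{-2}$.

**Lemma 3.1** *If $\|y'-y\|\le2r$, then $\nabla^2\widetilde p(y')\preceq2\nabla^2\widetilde p(y)$.*

*Proof* Fix a vector $h$ and a unit vector $e$, and put $k(t)=\langle\nabla^2\widetilde p(y+te)h,h\rangle$. Integrating first over the directions orthogonal to $e$, we get $k(t)=\mathbb E\pi(2t+\zeta)$. Here $\zeta$ is standard normal and $\pi$ is a nonnegative polynomial of degree at most $d-2$. Thus $k'(t)=2\mathbb E\zeta\pi(2t+\zeta)$.

The polynomial $\pi(2t+\cdot)$ is a sum of squares of polynomials $q$ of degree less than $d/2$. If $c_j$ are the coefficients of $q$ in the orthonormal Hermite basis, the three-term recurrence gives

$$|\mathbb E\zeta q(\zeta)^2|=\Big|2\sum_j\sqrt{j+1}\,c_jc_{j+1}\Big|\le\sqrt{2d}\;\mathbb Eq(\zeta)^2 .$$

Hence $|k'|\le2\sqrt{2d}\,k$. It remains to note that $\exp(4r\sqrt{2d})<2$. □

**Lemma 3.2** *For every $u\in\mathbb R^n$,*

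$$\widetilde p(u/2)\le\frac{p(u)+\mathbb Ep(z)}2-\frac{\langle Hu,u\rangle+\operatorname{tr}H}{5d^6}.$$

*Proof* Put $\beta(z)=\frac12(p(u)+p(z))-p\big(\frac{u+z}2\big)$ and $\bar\beta=\mathbb E\beta(z)$. Let $\varphi$ be the function $t\mapsto p\big(\frac{u+z}2+t\frac{z-u}2\big)$ minus its chord on $[-1,1]$. By (7) and (3), we have $|\varphi'|\le d^2\beta(z)$ and $|\varphi''|\le d^4\beta(z)$ there. At $t=-1$ and $t=1$, respectively, these bounds give

$$p(z)-p(u)-\langle\nabla p(u),z-u\rangle\le2d^2\beta(z),\qquad \langle\nabla^2p(z)(z-u),z-u\rangle\le4d^4\beta(z).$$

Average the first inequality and use $p(0)\ge p(u)-\langle\nabla p(u),u\rangle$. This gives $\mathbb Ep(z)-p(0)\le2d^2\bar\beta$.

Therefore the even convex polynomial $\psi(t)=\mathbb Ep(tz)$ has oscillation at most $2d^2\bar\beta$ on $[-1,1]$. By (3) and (5),

$$\operatorname{tr}H=\psi'(1)\le d^4\bar\beta,\qquad \mathbb E\langle\nabla^2p(z)z,z\rangle=\psi''(1)\le d^6\bar\beta .$$

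Writing $u=z-(z-u)$, we obtain $\langle Hu,u\rangle\le(2d^6+8d^4)\bar\beta$. Since $2d^6+9d^4\le5d^6$, the lemma follows. □

**Lemma 3.3** *For every orthogonal projector $\Pi$,*

$$\mathbb Ep(z+\alpha\Pi z)\le\mathbb Ep(z)+3\alpha\operatorname{tr}(H\Pi).$$

*Proof* The polynomial $\psi(t)=\mathbb Ep((I-\Pi)z+t\Pi z)$ is even and convex. Hence $|\psi'|\le\psi'(1)=\operatorname{tr}(H\Pi)$ on $[-1,1]$. By (4), $\psi'\le3\operatorname{tr}(H\Pi)$ on $[1,1+\alpha]$. Integrate over this segment. □

**Lemma 3.4** *If $R\ge r$, $\|y\|\le R$ and $0\le\gamma\le1/2$, then*

$$T_p(y)\le4(2R/r)^d\operatorname{tr}H, \tag{8}$$

$$\widetilde p((1-\gamma)y)+\gamma\,20^{-d}\,T_p(y)\le(1-\gamma)\widetilde p(y)+\gamma\big(\widetilde p(0)+\operatorname{tr}H\big). \tag{9}$$

*Proof* For $\psi(t)=\mathbb Ep(tz)$, we have $T_p(0)=2\psi'(1/2)\le2\psi'(1)=2\operatorname{tr}H$. By Lemma 3.1, $0\le T_p\le4\operatorname{tr}H$ on the ball of radius $r$ about zero. Applying (4) on lines through zero gives (8).

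Inequality (9) does not change when an affine function is added to $p$. So assume that $p\ge0=p(0)$. Then

$$2\widetilde p(0)\le\mathbb Ep(z)\le\mathbb E\langle\nabla p(z),z\rangle=\operatorname{tr}H.$$

Let $\varphi$ be $t\mapsto\widetilde p(ty)$ minus its chord on $[0,1]$, and put $\beta=-\varphi(1/2)$. By (7) and (4),

$$\widetilde p(-y)+\widetilde p(y)-2\widetilde p(0)=\varphi(-1)\le2\cdot6^d\beta .$$

Hence $\widetilde p(y)\le6^d(\operatorname{tr}H+2\beta)$.

On $[-1,1]$, the even convex polynomial $t\mapsto\mathbb Ep(y+tz/2)$ takes values in $[0,\widetilde p(y)]$. Its derivative at $1$ is $T_p(y)/4$. So (3) gives

$$T_p(y)\le2d^2\widetilde p(y)\le20^d(\operatorname{tr}H+2\beta).$$

By convexity, $\varphi(1-\gamma)\le-2\gamma\beta$. The last two inequalities imply (9). □

We now fix the constants

$$L=10d^6,\qquad \mu=\frac1{1000\,n\ln d},\qquad R^2=\frac{3072L}{\mu}.$$

For a fixed degree, $R$ is of order $\sqrt n$.

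A *state* is a quadruple $(x,S,\ell,G)$, where $x\in Q$, $S$ is nonsingular, $\ell\in\mathbb R$ and $G>0$. It is called *admissible* iff

- (A1) $\mathbb Ef_i(x+Sz)\le\ell$ for all $i$;
- (A2) $f_*\ge\ell-G$;
- (A3) $\|S^{-1}(u-u')\|\le R$ for all $u,u'$ in $Z=\{u\in Q: f(u)\le\ell\}$.

By Jensen's inequality, an admissible state satisfies $x\in Z$ and $f(x)-f_*\le G$.

Fix an admissible state and pass to the coordinates in which $x=0$ and $S=I$. Then

$$Z\subset Y:=\{y\in Q:\|y\|\le R\}.$$

Let $\hat A_i$ be the matrices of an $\eta$-accurate evaluation of $C(0,I)$, where $\eta\le1/(2R^2)$. Normalize the polynomials by setting

$$\omega_i=G+\frac{\operatorname{tr}\hat A_i}{L},\qquad g_i=\frac{f_i-\ell}{\omega_i},\qquad B_i=\frac{\hat A_i}{\omega_i}.$$

Then $\mathbb Eg_i(z)\le0$, $\mathbb E\nabla^2g_i(z)\preceq B_i$ and $\operatorname{tr}B_i\le L$.

Since $\eta(R^2+n)\le1$, condition (2) gives

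$$\langle\hat A_iu,u\rangle+\operatorname{tr}\hat A_i\le2\big(\langle A_iu,u\rangle+\operatorname{tr}A_i\big)\qquad\text{for }\|u\|\le R.$$

Thus Lemma 3.2 yields

$$\widetilde g_i(u/2)\le\frac{f(u)-\ell}{2\omega_i}-\frac{\langle B_iu,u\rangle+\operatorname{tr}B_i}{L}\qquad\forall u\in Z. \tag{10}$$

In particular, $\widetilde g_i(0)\le0$.

For $\lambda$ in the unit simplex of $\mathbb R^m$ and $s\in\mathbb R^m$, define

$$P(\lambda)=I+\frac{384}{\mu}\sum_i\lambda_iB_i,\qquad \rho(\lambda)=\mu\ln\det P(\lambda),\qquad \Gamma(s)=\max_\lambda\big(\langle\lambda,s\rangle+\rho(\lambda)\big).$$

The function $\rho$ is concave. By the inequality of arithmetic and geometric means,

$$0\le\rho\le\mu n\ln\Big(1+\frac{384L}{\mu n}\Big)\le\mu n\ln(2^{22}d^7)\le\frac{29}{1000}<\frac1{32}. \tag{11}$$

The function $\Gamma$ is convex and nondecreasing in each variable. It satisfies $\Gamma(s+t\mathbf 1)=\Gamma(s)+t$, where $\mathbf 1=(1,\dots,1)$, and $0\le\Gamma(s)-\max_is_i\le1/32$.

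Write $\widetilde g=(\widetilde g_1,\dots,\widetilde g_m)$ and put

$$\Phi(y)=\Gamma(\widetilde g(y)),\qquad \Phi_*=\min_{y\in Y}\Phi(y).$$

The function $\Phi$ is convex. Since $\widetilde g_i\ge g_i$ and $\omega_i\ge G$, condition (A2) gives $\Phi_*\ge-1$. Inequalities between vectors are understood componentwise.

**Theorem 3.1** *Let the state $(0,I,\ell,G)$ be admissible, and let a pair $(y,s)$ satisfy*

$$y\in Y,\qquad s\ge\widetilde g(y),\qquad \Gamma(s)\le\Phi_*+\mu. \tag{12}$$

*(a) If $\Gamma(s)>-3/16$, then the state $(0,I,\ell,G/2)$ is admissible.*

*(b) Suppose that $\Gamma(s)\le-3/16$. Let $\lambda$ attain the maximum defining $\Gamma(s)$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $P(\lambda)$ with eigenvalues at most $32$. Then the following state is admissible:*

$$x'=\frac\alpha4y,\qquad S'=\Big(1-\frac\alpha4\Big)(I+\alpha\Pi),\qquad \ell'=\ell-\frac{\alpha G}{32},\qquad G'=\Big(1-\frac\alpha{32}\Big)G .$$

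*Proof* (a) Suppose that $f_*\le\ell-G/2$, and apply (10) to a minimizer $x_*$ of (1). For all $i$ we get

$$\widetilde g_i(x_*/2)\le-\frac{G/4+\operatorname{tr}\hat A_i/L}{\omega_i}\le-\frac14 .$$

As $x_*/2\in Y$, this implies $\Gamma(s)\le-\frac14+\frac1{32}+\mu\le-\frac3{16}$, a contradiction.

(b) Clearly $x'\in Q$ and $\ell'-G'=\ell-G$, so (A2) holds. Write $P=P(\lambda)$. We have

$$\partial_i\rho(\lambda)=384\operatorname{tr}(B_iP^{-1}),\qquad \langle\nabla\rho(\lambda),\lambda\rangle=\mu\operatorname{tr}(I-P^{-1})\le\mu n .$$

Optimality of $\lambda$ means that

$$\langle s+\nabla\rho(\lambda),\lambda'-\lambda\rangle\le0\quad\text{for all }\lambda'\text{ in the simplex}. \tag{13}$$

Taking the vertices of the simplex as $\lambda'$, we obtain

$$s_i+384\operatorname{tr}(B_iP^{-1})\le\Gamma(s)+\mu n\le-\frac18\qquad\text{for all }i.$$

Now use convexity of $g_i$, Lemma 3.3 and the inequality $\Pi\preceq32P^{-1}$:

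$$\begin{aligned}\mathbb Eg_i(x'+S'z)&\le\frac\alpha4g_i(y)+\Big(1-\frac\alpha4\Big)\mathbb Eg_i(z+\alpha\Pi z)\\&\le\frac\alpha4s_i+3\alpha\operatorname{tr}(B_i\Pi)\le\frac\alpha4\big(s_i+384\operatorname{tr}(B_iP^{-1})\big)\le-\frac\alpha{32}.\end{aligned}$$

Since $\omega_i\ge G$, this proves (A1).

To prove (A3), choose by the minimax theorem a point $\lambda^*$ of the simplex such that

$$\langle\lambda^*,\widetilde g(y')\rangle+\rho(\lambda^*)\ge\Phi_*\qquad\forall y'\in Y. \tag{14}$$

Put $P_*=P(\lambda^*)$ and $B_*=\sum_i\lambda_i^*B_i$. For $u\in Z$, substitute $y'=u/2$ in (14). By (10), (11) and $\Phi_*\ge-1$, we get $\langle B_*u,u\rangle\le2L$. Hence every difference $e=u-u'$ of points of $Z$ satisfies

$$\langle P_*e,e\rangle\le R^2+\frac{384}{\mu}\cdot8L=2R^2. \tag{15}$$

Next we compare $P$ with $P_*$. Let $\nu_j>0$ be the eigenvalues of $P^{-1}P_*$. By (12) and (14), and then by (13),

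$$\begin{aligned}-\mu&\le\langle\lambda^*-\lambda,s\rangle+\rho(\lambda^*)-\rho(\lambda)\\&\le\rho(\lambda^*)-\rho(\lambda)-\langle\nabla\rho(\lambda),\lambda^*-\lambda\rangle=-\mu\sum_j(\nu_j-1-\ln\nu_j).\end{aligned}$$

All terms of the sum are nonnegative, so each is at most $1$. Thus $\ln\nu_j\ge-2$, and $P\preceq8P_*$. Since $I-\Pi\preceq P/32$, inequality (15) gives $\|(I-\Pi)e\|^2\le R^2/2$.

For $0<\alpha\le1/4$, we have $[(1-\alpha/4)(1+\alpha)]^{-2}\le1-\alpha$ and $(1-\alpha/4)^{-2}\le1+\alpha$. Consequently,

$$\|S'^{-1}e\|^2\le(1-\alpha)\|e\|^2+2\alpha\|(I-\Pi)e\|^2\le R^2 .$$

The new level set is contained in $Z$, so (A3) holds. □

It remains to find a pair satisfying (12) with few evaluations.

## 4 Minimization Method

Put

$$\tau=\Big(\frac rR\Big)^{2/3},\qquad \delta=\frac{\tau^2\mu}{16},\qquad \gamma=\frac{\delta}{4L}=\frac{48\tau^2}{R^2},\qquad \eta=\frac{20^{-d}\gamma}{8},$$

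$$\Lambda=4L(2R/r)^d,\qquad J=1+\lceil4\ln(2\Lambda/\delta)\rceil .$$

These numbers depend only on $n$ and $d$. We have $\tau<1$, $\gamma<1/2$ and $\eta\le1/(2R^2)$. Since $rR>1536$, we also have

$$\gamma R\le\tau r/32. \tag{16}$$

All evaluations below are $\eta$-accurate. The first two procedures work in the coordinates of the current state.

**Local procedure.** Given $w\in Y$, let $X=\{y\in Y:\|y-w\|\le r\}$. For $y\in X$, one evaluation of $C(y,I/2)$ defines the convex quadratic functions

$$q_i^y(y')=\frac{\hat a_i-\ell+\langle\hat v_i,h\rangle+\langle\hat A_ih,h\rangle}{\omega_i},\qquad h=2(y'-y).$$

Here the hats refer to the new evaluation, while $\omega_i$ and $\Gamma$ remain fixed. Starting from $y^0=w$, compute

$$y^{j+1}\in\operatorname*{argmin}_{y'\in X}\Gamma\big(q^{y^j}(y')\big),\qquad s^{j+1}=q^{y^j}(y^{j+1}),\qquad j=0,\dots,J-1. \tag{17}$$

Return $(\hat y,\hat s)=(y^J,s^J)$. As in [3], problem (17) is the minimization of a maximum of convex quadratics, now indexed by the simplex.

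**Accelerated procedure.** Start with $(y,s)=(0,0)$. For $\theta=2,1,\frac12,\dots$, as long as $\theta>\mu$, set $c=0$ and repeat the following $\lceil4/\tau\rceil$ times.

1. Apply the local procedure at $w=(1-\tau)y+\tau c$.
2. If $\Gamma(\hat s)\le\Gamma(s)-\tau\theta/4$, replace $(y,s)$ by $(\hat y,\hat s)$. This is a *descent step*.
3. Otherwise, replace $c$ by the projection of $c+(\hat y-w)/\tau$ onto $Y$. This is a *null step*.

Return the last pair $(y,s)$.

**The method.** Start from the state $(x_0,(2D/R)I,2V,3V)$. Suppose that the state $(x_k,S_k,\ell_k,G_k)$ has been obtained. Pass to its coordinates, evaluate $C(0,I)$ to form $\Gamma$, and run the accelerated procedure. Take as the next state the one given by Theorem 3.1, written in the original coordinates.

**Theorem 4.1** *Let $f$ be a maximum of finitely many convex polynomials of degree at most $d$, and let $Q,x_0,D,V$ be as in Sect. 2. Suppose that all evaluations are $\eta$-accurate and that the auxiliary problems are solved exactly. Then $x_k\in Q$ and*

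$$f(x_k)-f_*\le3V\Big(1-\frac1{32d^2}\Big)^k .$$

*Each passage from $x_k$ to $x_{k+1}$ takes $O(d^4n^{1/3}\ln^2n)$ evaluations of the averaged coexhauster. Hence, for $0<\varepsilon\le V$, an $\varepsilon$-minimizer of (1) is found after*

$$K=O\Big(d^6n^{1/3}\ln^2n\,\ln\frac{3V}{\varepsilon}\Big) \tag{18}$$

*evaluations. The implied constants are absolute.*

We first analyze the two procedures for an admissible state.

**Lemma 4.1** *The local procedure returns $\hat y\in X$ and $\hat s\ge\widetilde g(\hat y)$ such that $\Gamma(\hat s)\le\Phi(\bar y)+\delta$ for every $\bar y\in Y$ with $\|\bar y-w\|\le r-\gamma R$.*

*Proof* For $y,y'\in X$, write

$$l_i=\langle\nabla\widetilde g_i(y),y'-y\rangle,\qquad N_i=\langle\nabla^2\widetilde g_i(y)(y'-y),y'-y\rangle .$$

Taylor's formula and Lemma 3.1 give

$$\widetilde g_i(y)+l_i+N_i/4\le\widetilde g_i(y')\le\widetilde g_i(y)+l_i+N_i. \tag{19}$$

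Since $\|h\|\le4r<1$, condition (2) gives

$$0\le q_i^y(y')-\big(\widetilde g_i(y)+l_i+N_i\big)\le\eta T_{g_i}(y). \tag{20}$$

In particular, $s^j\ge\widetilde g(y^j)$ for $j\ge1$.

Fix $\bar y$ as in the statement, and put

$$u=(1-\gamma)\bar y\in X,\qquad b=(1-\gamma)\widetilde g(\bar y)+\gamma L\mathbf 1.$$

By Lemma 3.1, $T_{g_i}(y)\le2T_{g_i}(\bar y)$ for $y\in X$. So (9) and the choice of $\eta$ imply

$$\widetilde g_i(u)+4\eta T_{g_i}(y)\le b_i\qquad\forall y\in X. \tag{21}$$

Moreover, as $\Phi(\bar y)\ge-1$,

$$\Gamma(b)\le(1-\gamma)\Phi(\bar y)+\gamma(L+1)\le\Phi(\bar y)+2\gamma L=\Phi(\bar y)+\delta/2 .$$

Take $y'=u$ in the definition of $l_i$ and $N_i$. Then (19)–(21) yield

$$q_i^y\Big(y+\frac{u-y}4\Big)\le\widetilde g_i(y)+\frac{l_i}4+\frac{N_i}{16}+\eta T_{g_i}(y)\le\frac34\widetilde g_i(y)+\frac14b_i .$$

It follows that

$$\Gamma(s^{j+1})-\Gamma(b)\le\tfrac34\big(\Gamma(s^j)-\Gamma(b)\big)\qquad\text{for }j\ge1.$$

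For $y=w$, inequality (8) gives $N_i\le\Lambda$. Hence $q^w(u)\le b+\Lambda\mathbf 1$, and $\Gamma(s^1)\le\Gamma(b)+\Lambda$. By the choice of $J$, we conclude that $\Gamma(s^J)\le\Gamma(b)+\delta/2$. □

**Lemma 4.2** *The accelerated procedure returns a pair satisfying (12).*

*Proof* The conditions $y\in Y$ and $s\ge\widetilde g(y)$ hold initially and are preserved by Lemma 4.1. Also $\Gamma(0)\le\Phi_*+2$. So it suffices to show that the steps made with a given $\theta$ reduce an error $\Gamma(s)-\Phi_*\le\theta$ to at most $\theta/2$.

Assume the contrary. Since $\Gamma(s)$ never increases, the error exceeds $\theta/2$ during and after all these steps. Hence fewer than $2/\tau$ of them are descent steps.

Consider a null step. Let $y_*$ minimize $\Phi$ on $Y$, and put $u=(1-\tau)y+\tau y_*$. Then

$$\Phi(u)\le(1-\tau)\Gamma(s)+\tau\Phi_*<\Gamma(s)-\frac{\tau\theta}2<\Gamma(\hat s)-\frac{\tau\theta}4 .$$

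Put $\sigma=\tau/4$ and $\bar y=(1-\sigma)\hat y+\sigma u\in Y$. Convexity gives

$$\Phi(\bar y)<\Gamma(\hat s)-\tau^2\theta/16\le\Gamma(\hat s)-\delta.$$

By Lemma 4.1, $\|\bar y-w\|>r-\gamma R$. Together with (16), this yields

$$\Big(1-\frac\sigma4\Big)r^2\le\|\bar y-w\|^2=(1-\sigma)\|\hat y-w\|^2+\sigma\|u-w\|^2-\sigma(1-\sigma)\|u-\hat y\|^2 .$$

Since $\|\hat y-w\|\le r$, we obtain

$$(1-\sigma)\|u-\hat y\|^2\le\|u-w\|^2-\frac34r^2 .$$

Let $c'$ be the new value of $c$. We have $u-w=\tau(y_*-c)$. Since the projection is nonexpansive, $\|u-\hat y\|\ge\tau\|y_*-c'\|$. Also $r^2=\tau^3R^2$. Thus, if $\|y_*-c\|\le R$,

$$(1-\sigma)\|y_*-c'\|^2\le\|y_*-c\|^2-\frac34\tau R^2\le(1-\sigma)\|y_*-c\|^2-\frac12\tau R^2 .$$

Initially $c=0$ and $\|y_*\|\le R$. By induction, every null step decreases $\|y_*-c\|^2$ by at least $\tau R^2/2$. So there are at most $2/\tau$ null steps. The total number of steps is then less than $4/\tau$, a contradiction. □

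*Proof of Theorem 4.1* The initial state satisfies (A2) because $f_*\ge-V$. It satisfies (A3) because $Q$ has diameter at most $2D$. Applying (4) on lines through $x_0$, we get

$$\mathbb Ef_i\Big(x_0+\frac{2D}Rz\Big)\le V\Big(1+\mathbb E\Big(\frac{4\|z\|}R\Big)^d\Big)\le2V,$$

since $\mathbb E\|z\|^d\le(n+d)^{d/2}$ and $R^2\ge16(n+d)$. This is (A1).

By Lemma 4.2 and Theorem 3.1, all states are admissible and $G_{k+1}\le(1-\alpha/32)G_k$. The error bound follows from $f(x_k)-f_*\le G_k$.

One passage takes at most $1+\lceil\log_2(2/\mu)\rceil\lceil4/\tau\rceil J$ evaluations, where

$$\ln(2/\mu)=O(\ln(nd)),\qquad 1/\tau=O\big((d^7n\ln d)^{1/3}\big),\qquad J=O(d\ln(nd)).$$

The product is $O(d^4n^{1/3}\ln^2n)$. Finally, $\lceil32d^2\ln(3V/\varepsilon)\rceil$ passages suffice. □

The method can also be run without access to the coefficients.

**Theorem 4.2** *Let $0<\kappa<1/2$. For problem (1), a randomized version of the method finds an $\varepsilon$-minimizer with probability at least $1-\kappa$ in $K$ rounds, where $K$ is as in (18). Each round evaluates the ordinary second-order coexhauster at $O_d(n^{10/3}\ln(mK/\kappa))$ points of $\mathbb R^n$, chosen simultaneously.*

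*Proof* It suffices to produce an $\eta$-accurate evaluation of $C(x,S)$ with probability at least $1-\kappa/K$. Fix $i$, and put $p(h)=f_i(x+Sh)$ and $t=\operatorname{tr}A_i$. The random vector

$$\Xi=\Big(\frac{p(z)+p(-z)}2,\ \nabla p(z),\ \nabla^2p(z),\ \operatorname{tr}\nabla^2p(z)\Big)$$

has mean $(a_i,v_i,A_i,t)$. We use the Frobenius norm for its matrix component. By (6) and convexity,

$$\operatorname{Var}\frac{p(z)+p(-z)}2\le\mathbb E\|\nabla p(z)-v_i\|^2\le\mathbb E\|\nabla^2p(z)\|_F^2\le\mathbb E\big(\operatorname{tr}\nabla^2p(z)\big)^2\le9^dt^2 .$$

So the average of $O(9^d\eta^{-2})$ independent copies of $\Xi$ is within $\eta t/30$ of $\mathbb E\Xi$ with probability at least $3/4$.

Apply the median device of [9] to $O(\ln(mK/\kappa))$ independent averages. With probability at least $1-\kappa/(mK)$, more than half of them have the above accuracy. Among the balls centered at an average and containing more than half of the averages, choose a smallest one. Its center is then within $\eta t/10$ of $\mathbb E\Xi$.

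The last component $\hat t$ of this center lies in $[0.9t,1.1t]$. Adding $0.3\eta\hat t$ to the first component and $0.3\eta\hat tI$ to the third gives (2). The same sample points serve all $i$, and $\eta^{-1}=O_d(n^{5/3})$. □

**Remark 4.1** The identity $\ln\det P=\min_{W\succ0}(\operatorname{tr}(PW)-\ln\det W-n)$ and the minimax theorem give

$$\Gamma(s)=\min_{W\succ0}\Big(\max_i\big(s_i+384\operatorname{tr}(B_iW)\big)+\mu(\operatorname{tr}W-\ln\det W-n)\Big).$$

Thus (17) is a determinant maximization problem with $m$ convex quadratic constraints and the constraint $y'\in X$. Its size does not depend on the degree or on the number of monomials.

**Remark 4.2** Consider the convex polynomial program

$$\min\{f_0(x):x\in Q,\ f_i(x)\le0,\ i=1,\dots,m\}$$

with optimal value $f_0^*$. Suppose that it has Lagrange multipliers with sum at most $M-1$. Under Slater's condition this holds for all large $M$.

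The function $F=\max\{f_0,f_0+Mf_1,\dots,f_0+Mf_m\}$ has minimum $f_0^*$ on $Q$, and $F\ge f_0^*+\max\{0,f_1,\dots,f_m\}$ there. Hence an $\varepsilon$-minimizer of $F$ is $\varepsilon$-optimal and $\varepsilon$-feasible. The parameter $M$ enters (18) only under the logarithm.

**Example 4.1** A standard chain construction (cf. [25]) shows what averaging gains over deterministic pointwise evaluation. Let $N=\lfloor n/2\rfloor$, let $u_1,\dots,u_N$ be orthonormal, put $u_{N+1}=0$, and consider

$$f(x)=\sum_{j=1}^Nt_j^4-4\langle u_1,x\rangle=\sum_{j=1}^N(t_j^4-4t_j),\qquad t_j=\langle u_j-u_{j+1},x\rangle .$$

This convex quartic has a minimizer in the ball $Q$ of radius $N^{3/2}$ about zero.

Let a deterministic method evaluate ordinary coexhausters at $x_1,x_2,\dots$, one at a time. Choose $u_k$ orthogonal to $x_1,\dots,x_k$ and to $u_1,\dots,u_{k-1}$. This is consistent, because the answer at $x_k$ then depends only on $u_1,\dots,u_k$. At each of the first $N$ points we have $t_N=0$, so the error is at least $3$.

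The method of Theorem 4.1 reaches error $1$ after $O(n^{1/3}\ln^3n)$ averaged evaluations.

## 5 Optimality of the Exponent

We consider a single polynomial and allow a much wider class of methods. In each round, the method chooses at most $n^b$ linear functionals on the space of polynomials of degree at most $d$ and receives their values at the objective. The choice may depend measurably on earlier answers and on random bits. At the end the method outputs a point of $Q$.

For $n\ge4$, one ordinary or averaged coexhauster fits into a round with $b=2$.

**Theorem 5.1** *Let $b\ge1$, let $d>b+4$ be even, and let $n$ be sufficiently large. Put*

$$N=\big\lfloor n^{\frac13-\frac{b+4}{3d}}\big\rfloor,$$

*and let $Q$ be the ball of radius $D=12N^{3/2}$ about zero. For every method with fewer than $N$ rounds, there is a convex polynomial $p$ of degree at most $d$, with $|p|\le n^d$ on $Q$, for which the output $\hat x$ satisfies $p(\hat x)>\min_Qp+1$ with probability at least $3/4$.*

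*Proof* We use a random polynomial. By averaging over the random bits, it suffices to treat a deterministic method with $N-1$ rounds. We extend it arbitrarily to all possible answers.

*Construction.* Let $\mathcal F$ be the space of forms of degree $d$. It is spanned by powers of linear forms. So it has a Euclidean structure in which the random form $\langle z,\cdot\rangle^d$ has the identity as its matrix of second moments.

Let $\xi$ be a standard Gaussian vector in $\mathcal F$. Let $u_1,\dots,u_{N+1}$ be centered Gaussian vectors with covariance $I/n$, independent of each other and of $\xi$. Put $\sigma=n^{1+(b-d)/2}$ and

$$h_j(x)=\langle u_j-u_{j+1},x\rangle^d,\qquad p_k(x)=\sigma\big(\xi(x)+n\|x\|^d\big)-\langle u_1,x\rangle+\sum_{j=1}^kh_j(x).$$

The objective is $p_N$. For the orthogonal projector $\Pi_W$ onto a fixed subspace $W\subset\mathcal F$, the choice of the Euclidean structure gives

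$$\mathbb E\|\Pi_Wh_j\|^2=(2/n)^d\dim W. \tag{22}$$

*Properties of the objective.* For a unit vector $x$, the variable $\xi(x)$ is centered Gaussian with variance $(2d-1)!!$. By polarization, the first two derivatives of a form are bounded on the unit ball by $O_d(1)$ times the maximum of its modulus there. This maximum is therefore at most twice the maximum over a fixed net of $e^{O_d(n)}$ unit vectors.

By a union bound, with probability $1-o(1)$ both $\xi$ and $\nabla^2\xi$ are $O_d(\sqrt n)$ on the unit ball. In that case the form $\sigma(\xi+n\|\cdot\|^d)$ is convex, and on $Q$

$$0\le\sigma\big(\xi(x)+n\|x\|^d\big)\le2\sigma nD^d\le2\cdot12^d\le N .$$

The matrix $U$ with columns $u_j$ satisfies $\mathbb E\|U^{\mathrm T}U-I\|_F^2=O(N^2/n)=o(1)$. So its singular values lie in $[1/2,2]$ with probability $1-o(1)$.

On these two events, $p_N$ is convex, and $|p_N|\le N+2D+N(4D)^d\le n^d$ on $Q$. Also, the system $U^{\mathrm T}x=4N\mathbf 1$ has a solution in $Q$, whence $\min_Qp_N\le-3N$. On the other hand, the inequality $t^d-t\ge-1$ and telescoping give

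$$p_N(x)\ge-N-\langle u_{N+1},x\rangle .$$

Thus the error is at least $N>1$ whenever $\langle u_{N+1},\hat x\rangle\le N$. We show that this inequality holds with probability at least $4/5-o(1)$.

*Information obtained by the method.* Let $\mathsf P_{k,j}$ be the joint law of $U$ and the answers of the first $k$ rounds when the method runs on $p_j$. Let $e_k$ be the total variation distance between $\mathsf P_{k,k}$ and $\mathsf P_{k,k+1}$. Then $e_0=0$. We claim that

$$e_k\le e_{k-1}+\frac1{5N},\qquad1\le k\le N-1. \tag{23}$$

Restrict the functionals of the first $k$ rounds to $\mathcal F$, and let $W$ be the span of the vectors representing them. It is determined by the answers of the first $k-1$ rounds. Consider the event

$$\mathcal E=\{\|\Pi_Wh_{k+1}\|>\sigma/(10N)\}.$$

Under $\mathsf P_{k-1,k-1}$, the space $W$ is independent of $u_{k+1}$ and $u_{k+2}$. By (22), the probability of $\mathcal E$ under this law is at most $100\cdot2^dN^3/n^2\le1/(10N)$. Under $\mathsf P_{k-1,k}$, it is therefore at most $e_{k-1}+1/(10N)$.

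Now fix $U$. A run on $p_k$ amounts to adaptive linear observation of $\xi$. A run on $p_{k+1}$ amounts to the same observation of $\xi+h_{k+1}/\sigma$. Orthonormalize the observed directions in order, obtaining $w_1,w_2,\dots$. Given the past, the $l$th observation is normal with variance $1$. Its mean is $0$ in the first run and $\langle w_l,h_{k+1}\rangle/\sigma$ in the second.

Stop just before $\sum_l\langle w_l,h_{k+1}\rangle^2/\sigma^2$ would exceed $(10N)^{-2}$. By the chain rule, the relative entropy of the stopped laws is at most $\frac12(10N)^{-2}$. By Pinsker's inequality, their total variation distance is at most $1/(20N)$. No stopping occurs outside $\mathcal E$. Averaging over $U$, we obtain

$$e_k\le\mathsf P_{k-1,k}(\mathcal E)+\frac1{20N},$$

which proves (23).

Consequently $e_{N-1}\le1/5$. In the run on $p_{N-1}$, the output is independent of $u_{N+1}$. There, $\langle u_{N+1},\hat x\rangle>N$ has probability at most $D^2/(nN^2)=o(1)$. In the run on $p_N$, its probability is therefore at most $1/5+o(1)$. □

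**Remark 5.1** For these problems $\ln(V/\varepsilon)=d\ln n$. Thus Theorem 4.1 needs $O_d(n^{1/3}\ln^3n)$ averaged coexhausters, while $\lfloor n^{1/3-2/d}\rfloor$ are necessary for even $d\ge8$. The batches of Theorem 4.2 are covered by $b=6$. In either model, no exponent smaller than $1/3$ is valid for all degrees.

## 6 Conclusions

For maxima of convex polynomials, averaged second-order coexhausters give global linear convergence at a rate determined only by the dimension and the degree. For a fixed degree the cost is $\widetilde O(n^{1/3})$ evaluations per digit, for any number of polynomials. The lower bound already holds for one polynomial, so in the limit of large degree nonsmoothness does not increase the exponent.

The results count evaluations and exactly solved auxiliary problems, not bit operations. The constants are large, and no claim of practical efficiency is made. We have not determined the best exponent for each individual degree.
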